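# A short proof of consistency for varying-coefficient functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In varying-coefficient functional linear regression, the slope surface linking a predictor curve to a response curve changes with a scalar covariate. Wu, Fan and Müller (2010) estimate it from sparse, noisy data by binning the covariate, running a principal component regression in each bin and smoothing across bins. We give a short, self-contained proof of their consistency theorem. It uses one variance bound, one operator identity and dominated convergence. No resolvent expansion or convergence of individual eigenfunctions is needed, and the assumptions on eigenvalue gaps and on smoothness of the slope in the covariate are dropped. We also state the conditions that the original argument uses tacitly. One concerns moments of the number of measurements per subject, and an example shows that a first moment is not enough.

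## 1. Introduction

Functional linear regression describes the dependence of a response on a random curve through an integral operator; see Ramsay and Silverman (2005). When each subject also carries a scalar covariate $Z$, the operator may be allowed to vary with it. For a predictor $X$ on $\mathcal S$ and a response $Y$ on $\mathcal T$, the model is

$$
E(Y(t)\mid X,Z)=\mu_{Y,Z}(t)+\int_{\mathcal S}\beta(Z,s,t)\{X(s)-\mu_{X,Z}(s)\}\,ds. \tag{1.1}
$$

Cardot and Sarda (2008) treated scalar responses and fully observed predictors. Wu, Fan and Müller (2010), henceforth WFM, treated (1.1) with only a few noisy measurements of each curve. Their estimator combines the methods of Yao, Müller and Wang (2005a, 2005b) with the two-step scheme of Fan and Zhang (2000). Their main result, Theorem 1, says that the integrated squared errors of the estimated means and slope tend to zero in probability.

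The original proof passes through eight lemmas and two propositions, several of whose proofs are omitted or referred to earlier papers. It obtains uniform rates for the covariance estimates, transfers them to each eigenvalue and eigenfunction through resolvents, sums the errors, and finally expands $\beta$ in $z$. Three observations give a shorter route.

First, with the prescribed tuning, the $L^2$ errors of all mean and covariance estimates are of the order of the bin width $h$. There is enough room to prove this for all bins at once by adding second moments.

Second, the truncated estimator can be compared with the projection of the true slope onto the *estimated* eigenfunctions. The normal equation then controls the error without reference to eigenvalue gaps.

Third, the final smoother at $z$ uses only bins within $O(h)$ of $z$. Each of their raw estimates can therefore be compared directly with the slope at $z$, rather than with the slope at its own bin center. This removes both the expansion of $\beta$ in $z$ and the need for a truncation bound that is uniform in $z$.

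The tools have a history. Bounding a kernel average by an empirical characteristic function goes back to Parzen (1962), and is the device of Yao, Müller and Wang (2005a) and WFM; we combine it with Plancherel's identity. Sharper smoothing rates are due to Li and Hsing (2010) and Zhang and Wang (2016).

The second observation adapts a standard argument for ill-posed equations with an inexact operator (Vainikko and Veretennikov (1986)). Projections onto empirical eigenspaces are also familiar in functional regression, for example from Cardot, Mas and Sarda (2007). For fully observed curves without a covariate, the closest results are those of Hörmann and Kidziński (2015), whose prediction theorem needs no eigenvalue spacing, and of Mollenhauer, Mücke and Sullivan (2022), who analyze spectral regularization under source conditions. Under spacing conditions, optimal rates were obtained by Hall and Horowitz (2007) and, for discretely observed curves, by Yan and Yao (2026). These results do not cover the estimator of WFM, and our proof invokes none of them.

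Section 2 describes the model and the estimator. Section 3 states the theorem and compares its hypotheses with those of WFM, and Section 4 contains concluding remarks. The technical conditions and all proofs are in the Appendix.

## 2. The varying-coefficient model for sparse and irregular data

The domains $\mathcal S$, $\mathcal T$ and $\mathcal Z$ are compact intervals. We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ for the $L^2$, supremum and operator norms. A square-integrable function of two variables is identified with its integral operator. Products of such functions are thus compositions, and $\|\cdot\|$ is the Hilbert–Schmidt norm. We put $(f\otimes g)(s,t)=f(s)g(t)$.

Given $Z=z$, the two processes have means $\mu_{X,z},\mu_{Y,z}$, covariances $G_{X,z},G_{Y,z}$ and cross-covariance $C_z(s,t)=\operatorname{cov}(X(s),Y(t)\mid Z=z)$. We call these the five *moment functions* and write $g_z$ for any one of them.

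**[A0]** Each moment function satisfies $\|g_z-g_{z'}\|_\infty\le c|z-z'|$ for a constant $c$.

**[A1]** The density of $Z$ is bounded away from zero and infinity on $\mathcal Z$.

### 2.1. Representing the data and the slope function

The $n$ subjects are independent and identically distributed. For subject $i$, one observes $Z_i$ and, at random times $S_{il}$ and $T_{il}$, the measurements

$$
U_{il}=X_i(S_{il})+\varepsilon_{il}\quad(l\le L_i),\qquad V_{il}=Y_i(T_{il})+\varepsilon'_{il}\quad(l\le N_i).
$$

**[A2]** The counts $L$ and $N$ are positive integers. Each exceeds one with positive probability and has a finite fourth moment.

**[A3]** The pair $(L,N)$ is independent of all other variables. The errors have mean zero and variances $\sigma_X^2,\sigma_Y^2$, and are independent of each other and of all other variables. Given $Z$, the times are independent of $(X,Y)$.

Let $(\rho_{z,m},\psi_{z,m})$ and $(\lambda_{z,k},\phi_{z,k})$ be the eigenpairs of $G_{X,z}$ and $G_{Y,z}$, with non-increasing eigenvalues. The Karhunen–Loève expansions give $C_z=\sum_{m,k}\sigma_{z,mk}\,\psi_{z,m}\otimes\phi_{z,k}$, where the sum runs over positive eigenvalues. As in WFM, the slope $\beta_z=\beta(z,\cdot,\cdot)$ is

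$$
\beta_z=\sum_{m,k}\frac{\sigma_{z,mk}}{\rho_{z,m}}\,\psi_{z,m}\otimes\phi_{z,k},\qquad\text{so that}\qquad G_{X,z}\beta_z=C_z. \tag{2.1}
$$

### 2.2. Estimation of the slope function

Divide $\mathcal Z$ into $P$ bins of width $h$, with centers $z^{(p)}$. Let $\mathcal N_p$ be the set of subjects in bin $p$, and let $n_p$ be its size.

#### 2.2.1. Raw estimates

Each moment function is estimated within each bin by local linear smoothing, in dimension $d=1$ for means and $d=2$ otherwise. Subject $i$ supplies $J_i$ points $x_{ij}$ with values $y_{ij}$. The estimate $\tilde g_p(x)$ is the intercept $\theta_0$ obtained by minimizing

$$
\sum_{i\in\mathcal N_p}\sum_{j\le J_i}\kappa_d\Big(\frac{x_{ij}-x}{a}\Big)\{y_{ij}-\theta_0-\theta_1^T(x_{ij}-x)\}^2. \tag{2.2}
$$

Here $a\in(0,\infty)^d$ is a vector of bandwidths, which may depend on $g$, $p$ and $n_p$. Multiplication and division by $a$ are coordinatewise. With $\tilde U_{il}=U_{il}-\tilde\mu_{X,p}(S_{il})$ and $\tilde V_{il}=V_{il}-\tilde\mu_{Y,p}(T_{il})$, the inputs are as follows, and those for $\mu_Y$ and $G_Y$ are analogous.

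| Target | Points | Values | $J_i$ |
|---|---|---|---|
| $\mu_X$ | $S_{il}$ | $U_{il}$ | $L_i$ |
| $G_X$ | $(S_{il},S_{il'})$, $l\ne l'$ | $\tilde U_{il}\tilde U_{il'}$ | $L_i(L_i-1)$ |
| $C$ | $(S_{il},T_{il'})$ | $\tilde U_{il}\tilde V_{il'}$ | $L_iN_i$ |

If necessary, $\tilde G_{X,p}$ and $\tilde G_{Y,p}$ are symmetrized, which cannot increase their errors. Denote their orthonormal eigenpairs by $(\tilde\rho_{p,m},\tilde\psi_{p,m})$ and $(\tilde\lambda_{p,k},\tilde\phi_{p,k})$, listing the positive eigenvalues first and in non-increasing order. For truncation levels $M=M(n)$ and $K=K(n)$, the raw slope estimate is

$$
\tilde\beta_p=\sum_{m\le M}\sum_{k\le K}\frac{\langle\tilde\psi_{p,m},\tilde C_p\tilde\phi_{p,k}\rangle}{\tilde\rho_{p,m}}\,\tilde\psi_{p,m}\otimes\tilde\phi_{p,k}. \tag{2.3}
$$

Any quantity that these formulas leave undefined is set to zero.

#### 2.2.2. Refined estimates

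The second step is local linear smoothing across bins, with kernel $\kappa_0$ and bandwidth $b$. Writing $\Delta_p=z^{(p)}-z$ and $\gamma_p=\kappa_0(\Delta_p/b)$, the weights are

$$
\omega_p(z)=\frac{\gamma_p\sum_q\gamma_q\Delta_q(\Delta_q-\Delta_p)}{\frac12\sum_{q,q'}\gamma_q\gamma_{q'}(\Delta_q-\Delta_{q'})^2}. \tag{2.4}
$$

They sum to one. The final estimators are

$$
\hat\mu_{X,z}=\sum_p\omega_p(z)\tilde\mu_{X,p},\qquad \hat\mu_{Y,z}=\sum_p\omega_p(z)\tilde\mu_{Y,p},\qquad \hat\beta_z=\sum_p\omega_p(z)\tilde\beta_p.
$$

## 3. Asymptotic properties

Two further assumptions concern the slope and the truncation levels.

**[A4]** The series (2.1) defines an element of $L^2(\mathcal Z\times\mathcal S\times\mathcal T)$.

**[A5]** As $n\to\infty$, $h/\inf_z\rho_{z,M}\to0$, and $\rho_{z,M+1}+\lambda_{z,K+1}\to0$ for each $z$.

The second part of [A5] is automatic when $M,K\to\infty$.

**Theorem 1 (Consistency of the mean and slope estimates).** *Under* [A0]–[A5] *and conditions* (i)–(vi) *in the Appendix,*

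$$
\int_{\mathcal Z}\big(\|\hat\mu_{X,z}-\mu_{X,z}\|^2+\|\hat\mu_{Y,z}-\mu_{Y,z}\|^2\big)\,dz\to0
\qquad\text{and}\qquad
\int_{\mathcal Z}\|\hat\beta_z-\beta_z\|^2\,dz\to0
$$

*in probability. Moreover, for $\tilde n\asymp\sqrt n$, the event $E_n=\{\min_pn_p>\tilde n\}$ has probability tending to one.*

The prediction theorem of WFM follows. For a new, independent subject $(X^*,Z^*)$, let $Y^*$ be the right side of (1.1), and let $\hat Y^*$ be the same expression with the final estimators substituted.

**Theorem 2 (Consistency of prediction).** *Under the same conditions, $\|\hat Y^*-Y^*\|\to0$ in probability.*

**Remark 1 (Hypotheses that are weakened).** WFM require $\|\beta_z\|$ to be finite uniformly in $z$, which implies our [A4]. Their [A5] has three parts. The first involves the norm of a resolvent, which must be read as the operator norm because a resolvent is not Hilbert–Schmidt. It then says that, uniformly in $z$,

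$$
\sum_{m\le M}\frac{\epsilon_z}{\delta_{z,m}-\epsilon_z}\to0.
$$

Here $\epsilon_z\ge h$, and $\delta_{z,m}$ is half the distance from $\rho_{z,m}>0$ to the rest of the spectrum. The denominators are positive, as their expansion requires. Since $\delta_{z,M}\le\rho_{z,M}/2$, the last term alone is at least $2h/\rho_{z,M}$. Together with the understood requirement $M,K\to\infty$, this gives our [A5].

We do not use the other two parts of their [A5], their condition (vii), or their condition (x) that $\beta$ be twice differentiable in $z$. For example, if $\rho_{z,m}=m^{-\alpha}$, their requirement $hM^{\alpha+2}\to0$ becomes $hM^\alpha\to0$, and $K$ may grow at any rate.

**Remark 2 (Hypotheses that are made explicit).** The argument of WFM relies on the following conditions, although their list does not state them in this form.

(a) *Counts.* Their [A2] mentions only first moments. Their Lemma 3, however, needs the variance of a sum of $N(N-1)$ terms per subject. Even when all terms equal one, this is finite only if $EN^4<\infty$. The example at the end of the Appendix shows that the theorem is false with first moments alone. We do not claim that four is the smallest sufficient exponent.

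(b) *Kernels.* The bound in their Lemma 1 contains the $L^1$ norm of the kernel's Fourier transform, which must therefore be finite. We take the kernels to be non-negative, since they are least squares weights. The positivity requirements in (iv) and (vi) are needed for the estimators to exist on the whole domain.

(c) *Smoothness in time.* Their conditions on joint densities are used to bound second derivatives of a moment multiplied by a design density; see the constant $c_0$ in their Lemma 1. Dividing by the design density gives our (ii).

(d) *Design.* The smoothers target the moment functions because the times are independent of the curves given $Z$. They also need a lower bound on the densities of pairs of times. For conditionally independent times, this follows from their condition (i).

## 4. Concluding remarks

The proof also gives rates when more is known about the slope. If $\beta_z=G_{X,z}A_zG_{Y,z}$ with $\sup_z\|A_z\|<\infty$, then (A.7) below yields

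$$
\sup_z\|\hat\beta_z-\beta_z\|=O_p\Big(\sup_z\{h/\rho_{z,M}+\rho_{z,M+1}+\lambda_{z,K+1}\}\Big).
$$

We make no claim that this rate is optimal.

The direct comparison of $\tilde\beta_p$ with $\beta_z$ rests on $b=O(h)$, which is part of condition (xi) of WFM. Beyond this, the second step enters only through the fact that its weights sum to one and have bounded absolute sum. The theorem therefore holds for any such smoother, including one built from a signed kernel $\kappa_0$.

## Appendix: Auxiliary results and proofs

The technical conditions are as follows.

(i) Given $Z=z$, each observation time, and each pair of two different observation times of a subject, has a density on its domain lying between two fixed positive constants.

(ii) Each moment function has continuous second derivatives in its time arguments, bounded uniformly in $z$.

(iii) The conditional fourth central moments of $X(s)$ and $Y(t)$ given $Z=z$ are bounded in $s$, $t$ and $z$.

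(iv) The kernels $\kappa_1,\kappa_2$ are non-negative, continuous and compactly supported, with integrable Fourier transforms. They have positive mass on each orthant, that is, on each half-line or quadrant.

(v) Uniformly in $p$, the bandwidths for the means satisfy $n_pa^4\to\infty$ and $n_pa^6=O(1)$. Each coordinate $a_l$ of the other bandwidths satisfies $n_pa_l^6\to\infty$ and $n_pa_l^8=O(1)$.

(vi) $P\asymp n^{1/8}$ and $b=O(h)$. The kernel $\kappa_0$ is non-negative and vanishes outside $[-1,1]$. For every $z$, at least two of the $\gamma_p$ are positive, so that (2.4) is defined.

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, the bin or the evaluation point.

By (vi), $n\asymp h^{-8}$, so [A1] makes $n_p$ binomial with mean of order $h^{-7}$. By Chebyshev's inequality, the probability that some $n_p$ differs from its mean by more than half that mean is at most $\sum_p4/En_p\lesssim h^6$. Outside this event, (v) gives, for large $n$ and all $p$,

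$$
n_p\asymp h^{-7},\qquad |a|^2\lesssim h,\qquad v\ge h^{7/4}\ \ (d=1),\qquad v\ge h^{7/3}\ \ (d=2), \tag{A.1}
$$

where $v$ is the product of the coordinates of $a$. In particular, $\Pr(E_n)\to1$.

In Lemmas 1 and 2 we condition on values of $Z_1,\dots,Z_n$ for which (A.1) holds. The constants do not depend on these values, so the conclusions also hold unconditionally.

For any of the five designs, consider the kernel averages

$$
\Psi_p[\chi,y](x)=\frac1{n_pv}\sum_{i\in\mathcal N_p}\sum_{j\le J_i}\chi\Big(\frac{x_{ij}-x}{a}\Big)y_{ij},
$$

where $\chi$ is $\kappa_d$ times a monomial. Vectors and matrices of such functions are treated entrywise. Let $\mathcal D$ denote the covariates, counts and times. Call an array $y$ *admissible* if $y_{ij}$ depends only on subject $i$ and $E(y_{ij}^2\mid\mathcal D)\lesssim1$. Finally, let $\|\cdot\|_*$ be the supremum norm if $d=1$ and the $L^2$ norm if $d=2$.

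**Lemma 1.** *If $y$ is admissible, then $\Psi_p=\Psi_p[\chi,y]$ satisfies*

$$
\max_p\|\Psi_p-E\Psi_p\|_\infty=o_p(1),\qquad \max_p\|\Psi_p-E\Psi_p\|_*=o_p(h),\qquad \max_p\|\Psi_p\|_\infty=O_p(1).
$$

*Proof.* The function $\chi$ is the product of $\kappa_d$ and a smooth compactly supported function. Its Fourier transform is therefore a convolution of integrable functions, and $\chi(u)=\int\zeta(\xi)e^{\mathrm i\xi\cdot u}\,d\xi$ with $\zeta\in L^1\cap L^2$. Hence

$$
\Psi_p(x)=\int\zeta(a\xi)\varphi_p(\xi)e^{-\mathrm i\xi\cdot x}\,d\xi,\qquad \varphi_p(\xi)=\frac1{n_p}\sum_{i\in\mathcal N_p}\sum_{j\le J_i}y_{ij}e^{\mathrm i\xi\cdot x_{ij}}.
$$

Subjects are independent, and $EJ_i^2<\infty$ by [A2]. Thus, for every $\xi$,

$$
E|\varphi_p(\xi)-E\varphi_p(\xi)|^2\le\frac1{n_p^2}\sum_{i\in\mathcal N_p}E\Big(J_i\sum_{j\le J_i}y_{ij}^2\Big)\lesssim h^7. \tag{A.2}
$$

Minkowski's inequality and Plancherel's identity give, respectively,

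$$
\begin{aligned}
E\|\Psi_p-E\Psi_p\|_\infty^2&\lesssim h^7\Big(\int|\zeta(a\xi)|\,d\xi\Big)^2\lesssim h^7/v^2,\\
E\|\Psi_p-E\Psi_p\|^2&\lesssim h^7\int|\zeta(a\xi)|^2\,d\xi\lesssim h^7/v.
\end{aligned} \tag{A.3}
$$

Sum over the $P\asymp h^{-1}$ bins and use (A.1). The largest deviation in supremum norm is $O_p(h^{5/4})$ for $d=1$ and $O_p(h^{2/3})$ for $d=2$. The largest deviation in $L^2$ norm is $O_p(h^{11/6})$ for $d=2$. This proves the first two claims. The third follows because (i) gives $|E\Psi_p(x)|\lesssim EJ_1\int|\chi|$. ∎

The next lemma treats all five smoothers together, including the effect of centering at estimated means.

**Lemma 2.** *For each moment function,*

$$
\max_p\ \sup_{z:\,|z-z^{(p)}|\le b}\|\tilde g_p-g_z\|_*=O_p(h).
$$

*Proof.* By [A0] and $b=O(h)$, it suffices to take $z=z^{(p)}$. Write $g=g_{z^{(p)}}$, $\kappa=\kappa_d$ and $w(u)=(1,u^T)^T$. The normal equations for (2.2) show that $\tilde g_p$ is the first coordinate of $\Gamma_p^{-1}\Psi_p[\kappa w,y]$, where $\Gamma_p=\Psi_p[\kappa ww^T,1]$.

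Let $n$ be large. For every $x$ in the domain, there is an orthant $O$ such that $x+au$ lies in the domain for all $u\in O\cap\operatorname{supp}\kappa$. By (i), $E\Gamma_p(x)$ then dominates a fixed positive multiple of $\int_O\kappa ww^T$. This matrix is positive definite by (iv), since a non-zero affine function vanishes only on a null set. There are finitely many orthants. By Lemma 1, therefore, $\Gamma_p(x)^{-1}$ is bounded uniformly in $p$ and $x$ with probability tending to one.

Suppose that $y_{ij}=g(x_{ij})+e_{ij}+r_{ij}$. The smoother reproduces affine functions, so we may subtract the first-order Taylor polynomial of $g$ at $x$. On the event just described, (ii) gives the pointwise bound

$$
|\tilde g_p-g|\lesssim|a|^2\,\Psi_p[\kappa,1]+|\Psi_p[\kappa w,e]|+\Psi_p[\kappa,|r|]. \tag{A.4}
$$

The first term is uniformly $O_p(h)$, by (A.1) and Lemma 1. If $e$ is admissible and $E(e_{ij}\mid\mathcal D)=0$, then Lemma 1 makes the second term $o_p(h)$ in $\|\cdot\|_*$, uniformly in $p$. It remains to choose such an $e$ and bound the third term.

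For a mean, take $e_{ij}=y_{ij}-g_{Z_i}(x_{ij})$. This is centered and admissible by [A3] and (iii), and $|r_{ij}|\lesssim h$ by [A0]. The lemma follows for both means.

For a covariance or the cross-covariance, $y_{ij}$ is built from two different measurements. Let $W_{ij}$ and $W'_{ij}$ be these measurements centered at their true means given $Z_i$, and take

$$
e_{ij}=W_{ij}W'_{ij}-g_{Z_i}(x_{ij}).
$$

The two measurement errors are independent of each other and of the curves. Hence $e$ is centered, and it is admissible by (iii).

By the result for the means and [A0], the two factors of $y_{ij}$ differ from $W_{ij}$ and $W'_{ij}$ by at most a single random variable $\eta=O_p(h)$, common to all subjects and bins. Therefore

$$
|r_{ij}|\lesssim(\eta+\eta^2+h)(1+|W_{ij}|+|W'_{ij}|).
$$

The last factor is an admissible array. The third claim of Lemma 1 now shows that $\Psi_p[\kappa,|r|]$ is uniformly $O_p(h)$. ∎

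The passage from covariances to the slope is deterministic. For $z$ with $\|\beta_z\|<\infty$, define

$$
R_z(\tau)=\inf_{A\in L^2(\mathcal S\times\mathcal T)}\big\{\|\beta_z-G_{X,z}AG_{Y,z}\|+\tau\|A\|\big\}.
$$

We may take $A=0$, and every finite partial sum of (2.1) has the form $G_{X,z}AG_{Y,z}$. Consequently,

$$
R_z(\tau)\le\|\beta_z\|,\qquad R_z(\tau)\to0\quad\text{as }\tau\to0. \tag{A.5}
$$

**Lemma 3.** *Suppose that $\|\tilde G_{X,p}-G_{X,z}\|$, $\|\tilde G_{Y,p}-G_{Y,z}\|$ and $\|\tilde C_p-C_z\|$ are at most $\epsilon$, where $0<\epsilon\le\rho_{z,M}/2$. Then*

$$
\|\tilde\beta_p-\beta_z\|\le\frac{2\epsilon}{\rho_{z,M}}(1+\|\beta_z\|)+R_z(\tau_z),
$$

*where $\tau_z=\lambda_{z,1}(\rho_{z,M+1}+2\epsilon)+\rho_{z,1}(\lambda_{z,K+1}+2\epsilon)$.*

*Proof.* Drop the indices $p$ and $z$. Let $\Pi$ and $Q$ be the orthogonal projections onto the spans of $\tilde\psi_1,\dots,\tilde\psi_M$ and $\tilde\phi_1,\dots,\tilde\phi_K$.

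We use Weyl's inequality: the $m$th largest positive eigenvalue of a compact self-adjoint operator, taken as zero if there are fewer than $m$, moves by at most the operator norm of a compact self-adjoint perturbation. It gives $\tilde\rho_M\ge\rho_M/2$. Since also $\tilde G_X\ge-\epsilon I$, the discarded eigenvalues of $\tilde G_X$ lie in $[-\epsilon,\rho_{M+1}+\epsilon]$. Thus $\|(I-\Pi)\tilde G_X\|_{\rm op}\le\rho_{M+1}+\epsilon$. The same reasoning applies to $\tilde G_Y$, and so

$$
\|(I-\Pi)G_X\|_{\rm op}\le\rho_{M+1}+2\epsilon,\qquad\|G_Y(I-Q)\|_{\rm op}\le\lambda_{K+1}+2\epsilon. \tag{A.6}
$$

Put $H=\sum_{m\le M}\tilde\rho_m^{-1}\,\tilde\psi_m\otimes\tilde\psi_m$. Then $\tilde\beta=H\tilde CQ$, $H\tilde G_X=\Pi$ and $\|H\|_{\rm op}\le2/\rho_M$. Since $C=G_X\beta$,

$$
\tilde\beta-\Pi\beta Q=H\{(\tilde C-C)-(\tilde G_X-G_X)\beta\}Q.
$$

The right side has norm at most $2\epsilon(1+\|\beta\|)/\rho_M$.

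It remains to bound $\|\beta-\Pi\beta Q\|$. For $B=G_XAG_Y$, (A.6) gives

$$
\|B-\Pi BQ\|\le\|(I-\Pi)B\|+\|B(I-Q)\|\le\tau\|A\|.
$$

The map $B\mapsto B-\Pi BQ$ is an orthogonal projection on $L^2(\mathcal S\times\mathcal T)$. Hence $\|\beta-\Pi\beta Q\|\le\|\beta-G_XAG_Y\|+\tau\|A\|$. Take the infimum over $A$. ∎

**Proof of Theorem 1.** If $\gamma_q>0$ and $q\ne p$, then $|\Delta_q|\le b\le(b/h)|\Delta_q-\Delta_p|$. Inserting this in (2.4) gives

$$
\sum_p|\omega_p(z)|\le2b/h\lesssim1.
$$

(This reflects the representation, due to Jacobi (1841), of a least squares line as an average of lines through pairs of points.) The weights sum to one and vanish unless $|z-z^{(p)}|\le b$. Lemma 2 therefore shows that both final mean estimates have error $O_p(h)$, uniformly in $z$ and in time.

For the slope, fix $c>0$. Let $F_{n,c}$ be the event that the three covariance errors in Lemma 2 are at most $ch$. By [A5], $ch\le\inf_z\rho_{z,M}/2$ for large $n$. On $F_{n,c}$, apply Lemma 3 with $\epsilon=ch$ to every $p$ with $\omega_p(z)\ne0$. For almost every $z$, this gives

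$$
\|\hat\beta_z-\beta_z\|\le\frac{2b}{h}\Big\{\frac{2ch}{\rho_{z,M}}(1+\|\beta_z\|)+R_z(\tau_z)\Big\}. \tag{A.7}
$$

The right side is non-random. It is measurable in $z$, since the infimum defining $R_z$ may be taken over a countable dense set. By [A5] and (A.5), it tends to zero for almost every $z$ and is bounded by a constant times $1+\|\beta_z\|$. By [A4] and dominated convergence, the integral of its square tends to zero. Thus, for every $\delta>0$,

$$
\limsup_n\Pr\Big(\int_{\mathcal Z}\|\hat\beta_z-\beta_z\|^2\,dz>\delta\Big)\le\limsup_n\{1-\Pr(F_{n,c})\}.
$$

By Lemma 2, the right side tends to zero as $c\to\infty$. The assertion about $E_n$ was proved with (A.1). ∎

**Proof of Theorem 2.** The covariate $Z^*$ is independent of the data and has a bounded density. By Theorem 1 and Markov's inequality, applied conditionally on the data, the three estimation errors at $z=Z^*$ tend to zero in probability. With all functions evaluated at $Z^*$,

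$$
\|\hat Y^*-Y^*\|\le\|\hat\mu_Y-\mu_Y\|+\|\hat\beta-\beta\|\,\|X^*-\mu_X\|+\|\hat\beta\|\,\|\hat\mu_X-\mu_X\|=o_p(1).\qquad∎
$$

We close with the example announced in Remark 2. It plays no part in the proofs above.

**Example (First moments of the counts do not suffice).** Let all domains be $[0,1]$. Take $Z$ and the times uniform, the errors standard normal, and $X$ and $Y$ distributed as $\sum_{m\ge1}\pm2^{-m}\sqrt2\cos(m\pi\,\cdot)$ with fair signs, all independently. Then the means and $\beta$ vanish, and $\|X\|^2=\|Y\|^2=1/3$.

Put $P_\nu=2^{\nu!}$ for $\nu\ge1$. Let $N=L$ equal $P_\nu^5$ with probability $P_\nu^{-7}$, and equal $2$ otherwise, so that $EL<\infty$. Use second-order kernels satisfying (iv), with bandwidths $h^{7/6}$ for $d=1$ and $h^{7/8}$ for $d=2$. Take $\kappa_0$ uniform on $[-1,1]$ and $b=3h/2$, and let $M,K\to\infty$ slowly. The hypotheses listed by WFM hold, as do all of ours except the fourth moments in [A2].

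Consider $n=P^8$ with $P=P_\nu$, and an interior bin $p$. With probability tending to $1/e$, this bin contains one subject $i$ with $L_i=P^5$, together with order $P^7$ others whose counts are at most $P^{5/\nu}$. Condition on such covariates and counts, and normalize $\Psi_p$ by the total number of its terms instead of $n_p$.

For the means, the variance in (A.2) is now $O(P^{-4})$. The supremum deviation in (A.3) is therefore $O_p(P^{-2}/v)=o_p(1)$.

For the covariances, the other subjects contribute $O_p(P^{-3+10/\nu}/v)=o_p(1)$ to each kernel average, uniformly in $x$. Given $X_i$ and $Y_i$, terms of subject $i$ with no measurement in common are independent. Their contribution to $\varphi_p$ thus has variance $O(P^{-5})$, which gives a supremum deviation of $O_p(P^{-5/2}/v)=o_p(1)$.

The proof of Lemma 2 now shows that the mean estimates tend to zero uniformly, and that $\tilde G_{X,p}$, $\tilde G_{Y,p}$ and $\tilde C_p$ are within $o_p(1)$ of $X_i\otimes X_i$, $Y_i\otimes Y_i$ and $X_i\otimes Y_i$. The leading eigenfunctions are then within $o_p(1)$ of $\pm\sqrt3X_i$ and $\pm\sqrt3Y_i$. The term $m=k=1$ of (2.3) gives $\|\tilde\beta_p\|\ge1-o_p(1)$.

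Reversing the signs of all response measurements in bin $p$ preserves the law of the data. It changes $\tilde\beta_p$ to $-\tilde\beta_p$ and leaves the other raw slopes unchanged. Inside bin $p$ we have $\omega_p=1/3$, so by the parallelogram law at least one of the two signs gives

$$
\int_{\text{bin }p}\|\hat\beta_z\|^2\,dz\ge h\|\tilde\beta_p\|^2/9.
$$

Each interior bin therefore contributes more than $h/10$ to the integrated squared error with probability at least $1/(2e)-o(1)$. The proportion of bins that do so lies in $[0,1]$ and has expectation bounded away from zero. Hence $\int\|\hat\beta_z-\beta_z\|^2\,dz$ does not tend to zero in probability.
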